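# Limits of boundary stabilization for stochastic Galerkin formulations of shallow water and isothermal flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bambach, Gerster, Herty and Imran state that dissipative boundary conditions stabilize nonlinear stochastic Galerkin systems in the $C^1$-norm. We examine the three formulations that they name, for the shallow water and isothermal Euler equations with Legendre or Hermite chaos (Legendre for the entropy closure). If the Galerkin matrices do not commute, no boundary control stabilizes a deterministic constant state in this norm. Smooth deviations of arbitrarily small $C^1$-norm can develop infinite gradients in arbitrarily short time.

For total-degree bases of positive degree in at least two random variables, we determine the critical Hölder exponent. Small $C^{1,\alpha}$-deviations from a subcritical deterministic state can be steered back to it if $\alpha>1/2$. If $\alpha<1/2$, they need not even have a local Lipschitz solution. The counterexample also applies to plane elastic shear waves with a cubic stress-strain law.

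## 1. Introduction

The $C^1$-norm is a classical setting for the boundary control of one-dimensional hyperbolic systems. It bounds the lifespan of a solution from below [6], and dissipative boundary conditions make small deviations decay exponentially in it [2, 3, 4]. These results use eigenvectors that depend smoothly on the state, as they do for strictly hyperbolic systems.

Uncertainties are often included by a generalized polynomial chaos (gPC) expansion and a Galerkin projection. Bambach, Gerster, Herty and Imran [1] analyze the $L^2$-stabilization of linear systems obtained in this way. For nonlinear problems they name three hyperbolic formulations, taken from [7, 8, 9]. In [1, Sec. 4] they state a local $C^1$-stability theorem for such systems, adapted from [2], under the assumption that the Jacobian is diagonalizable.

We show that this extension is impossible at deterministic states, where all characteristic speeds of one wave family coincide. Our results concern the formulations and bases specified in Section 2.

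- If the Galerkin matrices do not commute, there are smooth $C^1$-small deviations that break before any boundary control reaches them (Theorem 2).
- For the same bases, the $C^1$-radius of attraction of a random constant state on $[0,L]$ is at most $1+2/L$ times its standard deviation, whatever the control (Corollary 1).
- For total-degree bases of positive degree in at least two variables, the threshold for stabilizing a subcritical deterministic state lies at $C^{1,1/2}$ (Theorems 2 and 3). For the other non-commuting bases we place it between $C^{1,1/4}$ and $C^{1,1/2}$.

The linear theory of [1] and the strictly hyperbolic theory are not affected.

The closest earlier results concern several space dimensions. Brenner [10] and Rauch [11] showed that $L^p$-estimates with $p\ne2$ and BV-estimates force the flux Jacobians to commute. Yang [12] proves $H^s$-stabilization of multi-dimensional symmetrizable systems and shows that the corresponding $C^1$-estimate fails. Here, a commutator obstruction arises in *one* space dimension.

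The one-dimensional counterexamples known to us have other causes. Those of Coron and Nguyen [5] use boundary reflections, and those of Colombini and Métivier [13] use non-Lipschitz symmetrizers. The short-lived plane waves of An, Chen and Yin [14] start from large gradients. For Galerkin projections, a loss of linear stability is studied in [15], and the relation between commutativity and hyperbolicity in [16, 17]. The systems below are symmetrizable, have analytic coefficients and are well-posed in $H^s$ for $s>3/2$.

In our construction, a train of weak waves splits a counter-propagating pulse many times. Read backwards, it focuses a flat signal into a steep one. The idea of flattening by alternating non-commuting delays is borrowed from the Rudin–Shapiro polynomials [18], and refocusing through a random medium is familiar from time-reversal acoustics [19]. The passage from norm inflation to non-existence by gluing follows a known pattern, see [20].

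Section 2 collects the properties of the Galerkin systems. Section 3 contains the construction for general symmetrizable systems, and Section 4 derives the limits of stabilization. Section 5 applies the construction to an elastic material.

## 2. Random hyperbolic conservation laws

We consider $\partial_ty+\partial_xf(y)=0$ for $x\in[0,L]$ with
$$y=(\rho,q),\qquad f(y)=\big(q,\;q^2/\rho+p(\rho)\big).$$
The pressure is $p=g\rho^2/2$ for shallow water and $p=c_s^2\rho$ for isothermal flow. With $c=\sqrt{p'}$, the speeds and eigenvectors are $\lambda^\pm=q/\rho\pm c$ and $r^\pm=(1,\lambda^\pm)$. A state is **subcritical** if $\lambda^-<0<\lambda^+$. Since $c'$ equals $c/(2\rho)$ or $0$, we have
$$\gamma^{ss'}:=\nabla\lambda^s\cdot r^{s'}=s'c/\rho+sc'\ne0\qquad\text{for all } s,s'\in\{+,-\}.\tag{1}$$

### 2.1 Galerkin products

Let $\xi_1,\dots,\xi_M$ be independent, and either all uniform on $[-1,1]$ or all standard normal. Let $\phi_k$ be the orthonormal Legendre or Hermite polynomials. The space $\mathcal V$ is spanned by the products $\phi_{k_1}(\xi_1)\cdots\phi_{k_M}(\xi_M)$ with indices in one of the sets
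$$\mathbb K_{\rm T}=\{\max_ik_i\le K\},\qquad \mathbb K_{\rm S}=\{k_1+\dots+k_M\le K\}.$$
It carries the inner product $\langle b,b'\rangle=\mathbb E[bb']$, and $\Pi$ is the orthogonal projection onto it. The **Galerkin product** and the symmetric **Galerkin matrices** are given by
$$b*b'=\mathcal P(b)b'=\Pi[bb'].$$
For $I\subseteq\{1,\dots,M\}$, let $\mathcal V_I$ consist of the elements that depend only on $(\xi_i)_{i\in I}$. By independence, $\Pi$ maps functions of these variables into $\mathcal V_I$.

We will see in Section 4 that the Galerkin matrices fail to commute exactly when
$$K\ge2,\qquad\text{or}\qquad K=1,\ M\ge2\ \text{ and the index set is }\mathbb K_{\rm S}.\tag{NC}$$

### 2.2 Stochastic Galerkin formulations

The systems named in [1] have the form
$$\partial_t\hat y+\partial_x\hat f(\hat y)=0,\qquad \hat y=(\hat\rho,\hat q)\in\mathcal V^2.\tag{2}$$

**Shallow water equations** [7]: $\hat f=(\hat q,\ \hat q*\hat v+\tfrac g2\hat\rho*\hat\rho)$, where $\hat\rho*\hat v=\hat q$.

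**Roe formulation for isothermal flow** [8]: $\hat f=(\hat q,\ \hat\beta*\hat\beta+c_s^2\hat\rho)$, where $\hat\alpha*\hat\alpha=\hat\rho$, $\mathcal P(\hat\alpha)>0$ and $\hat\alpha*\hat\beta=\hat q$.

**Entropy closure** [9], for either pressure law: $\hat f=\Pi f(Y)$, where $Y=(\nabla\mathcal U)^{-1}(\Lambda)$ and $\Lambda\in\mathcal V^2$ is determined by $\Pi Y=\hat y$. Here $\mathcal U$ is the physical energy. For this formulation we always assume Legendre chaos, so that the elements of $\mathcal V$ are bounded.

We fix a deterministic state $y^*=(\rho^*,q^*)\in\mathbb R^2$ with $\rho^*>0$. A **symmetrizer** of $A(u)$ is a symmetric positive definite matrix $S(u)$ such that $SA$ is symmetric.

**Lemma 1.** *Near $y^*$, each of the three fluxes has the following properties.*

1. *It is analytic, and its Jacobian has an analytic symmetrizer.*
2. $\hat f(y^*+u)=f(y^*)+Df(y^*)u+\frac12\Pi\big[D^2f(y^*)(u,u)\big]+O(|u|^3)$.
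3. *It maps each $\mathcal V_I^2$ into itself and equals $f$ on deterministic states.*

*Proof.* The implicit function theorem gives $\hat v,\hat\alpha,\hat\beta,\Lambda$ as analytic functions of $\hat y$. Applying it also in $\mathcal V_I$ and using local uniqueness yields property 3.

In the variables $(\hat\rho,\hat v)$, the shallow water system has the symmetric form
$$\begin{pmatrix}g&0\\0&\mathcal P(\hat\rho)\end{pmatrix}\partial_t\begin{pmatrix}\hat\rho\\\hat v\end{pmatrix}+\begin{pmatrix}g\mathcal P(\hat v)&g\mathcal P(\hat\rho)\\g\mathcal P(\hat\rho)&\mathcal P(\hat q)\end{pmatrix}\partial_x\begin{pmatrix}\hat\rho\\\hat v\end{pmatrix}=0.$$
For the Roe formulation put $\mathcal W=\mathcal P(\hat\beta)\mathcal P(\hat\alpha)^{-1}$. Then
$$D\hat f=\begin{pmatrix}0&I\\c_s^2-\mathcal W^2&2\mathcal W\end{pmatrix}=T\begin{pmatrix}\mathcal W+c_s&0\\0&\mathcal W-c_s\end{pmatrix}T^{-1},\qquad T=\begin{pmatrix}I&I\\\mathcal W+c_s&\mathcal W-c_s\end{pmatrix},$$
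so $T^{-\rm T}\operatorname{diag}\{\mathcal P(\hat\alpha)^{-1},\mathcal P(\hat\alpha)^{-1}\}T^{-1}$ is a symmetrizer. For the entropy closure, $D_\Lambda\hat y=\Pi(D^2\mathcal U)^{-1}$ is symmetric positive definite and $D_\Lambda\hat f=\Pi\,Df\,(D^2\mathcal U)^{-1}$ is symmetric. Hence $(D_\Lambda\hat y)^{-1}$ is a symmetrizer.

For property 2, write $\hat q=v^*\hat\rho+b$ with $v^*=q^*/\rho^*$. Both $\hat q*\hat v$ and $\hat\beta*\hat\beta$ equal
$$(v^*)^2\hat\rho+2v^*b+b*b/\rho^*+O(|u|^3),$$
which is the projected expansion of $q^2/\rho$. For the entropy closure, expand $f(Y)$ and use $\Pi(Y-y^*)=u$ together with $Y-y^*=u+O(|u|^2)$, which holds uniformly in $\xi$. ∎

Put $A(u)=D\hat f(y^*+u)$. Then $A(0)$ has the eigenvalues $\lambda^\pm$ with eigenspaces $r^\pm\mathcal V$. If $E^\pm$ are its spectral projections, property 2 gives
$$E^s\,DA(0)[r^{s'}b]\,(r^sb')=\gamma^{ss'}\,r^s\,\mathcal P(b)b'.\tag{3}$$
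Thus a wave in the direction $r^-b$ splits the family $\lambda^+$ along the eigenvectors of $\mathcal P(b)$.

## 3. Focusing analysis

In this section we study a general system
$$\partial_tu+A(u)\partial_xu=0,\qquad x\in\mathbb R,\tag{4}$$
where $A$ and a symmetrizer $S$ are analytic near $0\in\mathbb R^n$. We fix a small ball $\mathcal B$ around $0$ and use two standard facts [21, 22].

**Existence.** Data in $H^s$, $s>3/2$, with values in $\frac12\mathcal B$ have a local solution that is continuous in $H^s$. It continues in both time directions as long as it stays in $\frac12\mathcal B$ with bounded gradient. For $r=0$ and for $3/2<r\le s$ it satisfies
$$\|u(t)\|_{H^r}\le C\|u(0)\|_{H^r}\exp\Big(C\Big|\int_0^t\|u\|_{C^1}\,dt'\Big|\Big).\tag{5}$$

**Local uniqueness.** Suppose that two Lipschitz solutions agree initially on $[x_1,x_2]$ and that one of them stays in $\frac12\mathcal B$. Then they agree for $x_1+c_0t\le x\le x_2-c_0t$, where $c_0$ bounds the speeds on $\mathcal B$.

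Let $\lambda^+\ne\lambda^-$ be eigenvalues of $A(0)$. Let $\mathcal H$ be the eigenspace of $\lambda^+$ and $E^+$ its spectral projection. After a linear change of $u$ and the substitution $x\mapsto(x-\lambda^+t)/(\lambda^+-\lambda^-)$, we assume in this section that
$$S(0)=I,\qquad\lambda^+=0,\qquad\lambda^-=-1.$$

### 3.1 Wave curves and delays

A **wave curve** of the family $\lambda^\pm$ is an analytic pair $(\Gamma(\beta),\lambda(\beta))$ with
$$\Gamma(0)=0,\qquad\Gamma'(0)\neq0,\qquad\lambda(0)=\lambda^\pm,\qquad A(\Gamma)\Gamma'=\lambda\Gamma'.$$
If $\partial_t\beta+\lambda(\beta)\partial_x\beta=0$, then $\Gamma(\beta)$ solves (4). Such a solution is called a simple wave.

Let $\Gamma_1,\Gamma_2$ be analytic curves with $\Gamma_i(0)=0$. By Rellich's theorem, a symmetric matrix that depends analytically on one real parameter has analytic eigenvalues and eigenprojections [23, Ch. II, §6]. We apply it to $S^{1/2}AS^{-1/2}$ along $\Gamma_i$. The eigenvalues that emanate from $\lambda^+$ form pairwise distinct analytic functions $\mu_{i,a}$, and there are analytic projections with
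$$A(\Gamma_i(\beta))E_{i,a}(\beta)=\mu_{i,a}(\beta)E_{i,a}(\beta).$$
For each $i$, the projections $E_{i,a}:=E_{i,a}(0)$ are orthogonal and sum to the identity on $\mathcal H$. Differentiation at $\beta=0$ gives
$$P_i:=E^+DA(0)[\Gamma_i'(0)]\big|_{\mathcal H}=\sum_a\mu_{i,a}'(0)E_{i,a}.\tag{6}$$
We assume one of the following conditions.

**(W)** There are two wave curves $(\Gamma_i,\lambda_i)$ of the family $\lambda^-$ such that some $E_{1,a}$ and $E_{2,b}$ do not commute.

**(P)** There are two eigenvectors $e_1,e_2$ of $A(0)$ for $\lambda^-$ such that, for the lines $\Gamma_i(\beta)=\beta e_i$, the matrices $P_1,P_2$ have no common eigenvector. In this case we put $\lambda_i\equiv-1$.

Fix a nonzero $\varphi\in C_c^\infty(\frac14,\frac34)$ with $\varphi\ge0$. We define analytic functions $n_{i,a}$ and **delays** $d_{i,a}$ by
$$(\mu_{i,a}n_{i,a})'=\lambda_in_{i,a}',\qquad n_{i,a}(0)=1,\qquad d_{i,a}(\theta)=\int\big(n_{i,a}(\theta\varphi(x))-1\big)\,dx.\tag{7}$$
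The differential equation is regular, since $\mu_{i,a}(0)\neq\lambda_i(0)$. It also determines $\mu_{i,a}$ from $n_{i,a}$, so the functions $n_{i,a}$ are distinct for fixed $i$. The $k$-th Taylor coefficient of $d_{i,a}$, $k\ge1$, is that of $n_{i,a}$ multiplied by $\int\varphi^k>0$. Hence the delays are distinct as well. Moreover,
$$d_{i,a}(\theta)=-\theta\,\mu_{i,a}'(0)\int\varphi\,dx+O(\theta^2).\tag{8}$$
For even $m$ we introduce the unitary operators
$$U_i(\theta)w=\sum_aE_{i,a}\,w\big(\cdot+d_{i,a}(\theta)\big),\qquad U=U_2(\theta_m)U_1(\theta_{m-1})\cdots U_2(\theta_2)U_1(\theta_1)\tag{9}$$
on $L^2(\mathbb R;\mathcal H)$. They commute with translations. Therefore they preserve the scaled norms
$$\|w\|_k:=\|w(h\,\cdot)\|_{H^k},\qquad h>0.$$

### 3.2 Spreading by random delays

The next lemma shows that $U^{-1}$ can make a pulse of width $h$ flat.

**Lemma 2.** *For $i=1,2$, let $(E_{i,a})_a$ be orthogonal projections that sum to the identity on $\mathcal H$. Let $d_{i,a}$ be real analytic with $d_{i,a}(0)=0$, and suppose that $d_{i,a}-d_{i,b}$ vanishes at $0$ to order at most $\ell$ whenever $a\ne b$. Fix a real $\chi\in C_c^\infty(\mathbb R)$ and a vector $\mathbf e\in\mathcal H$ orthogonal to*
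$$\mathcal H_c:=\sum_{a,b}\big(\operatorname{ran}E_{1,a}\cap\operatorname{ran}E_{2,b}\big).$$
*Then there are $C>0$ and $\tau<1$ with the following property. For all small $\delta>0$, all $h>0$ and all even $m$, there are $\theta_1,\dots,\theta_m\in[\delta,2\delta]$ such that $F=U^{-1}\big(\chi(\cdot/h)\mathbf e\big)$ satisfies*
$$\int|F(hy)|^4\,dy\le C\big(h\delta^{-\ell}+\tau^m\big).$$

*Proof.* We choose the $\theta_j$ independently and uniformly in $[\delta,2\delta]$ and bound the expected value.

In the variable $y=x/h$, the operator $U_i(\theta)^{-1}$ has the symbol $\sum_ae^{-{\rm i}kd_{i,a}(\theta)/h}E_{i,a}$. For $k\in\mathbb R^3$ put $k_4=-k_1-k_2-k_3$. The expected tensor product of the symbols at $k_1,\dots,k_4$ acts on the complexification of $\mathcal H^{\otimes4}$ as
$$T_i(k)=\sum_{\mathbf a}\omega_{i,\mathbf a}(k)\,E_{i,a_1}\otimes\dots\otimes E_{i,a_4},\qquad\omega_{i,\mathbf a}(k)=\mathbb E\exp\Big(-\frac{\rm i}h\sum_{l=1}^3k_lg_l(\theta)\Big),$$
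where $g_l=d_{i,a_l}-d_{i,a_4}$. Since $F$ is real, $|F|^4$ is a fixed linear functional of $F^{\otimes4}$. Fourier inversion, independence and the decay of $\hat\chi$ yield
$$\mathbb E\int|F(hy)|^4dy\le C\int\big|(T_1(k)T_2(k))^{m/2}\mathbf e^{\otimes4}\big|\,d\nu(k),\qquad d\nu=\prod_{l=1}^3\frac{dk_l}{\pi(1+k_l^2)}.\tag{10}$$

If the four indices in $\mathbf a$ agree, then $\omega_{i,\mathbf a}=1$. Otherwise some $g_l$ satisfies $|g_l'|\ge c\delta^{\ell-1}$ on $[\delta,2\delta]$. With an independent copy $\theta'$ of $\theta$ we then obtain
$$\int|\omega_{i,\mathbf a}|^2d\nu=\mathbb E\exp\Big(-\frac1h\sum_{l=1}^3|g_l(\theta)-g_l(\theta')|\Big)\le Ch\delta^{-\ell}.$$
Hence the orthogonal projections $Q_i=\sum_aE_{i,a}^{\otimes4}$ satisfy
$$\int\|T_i(k)-Q_i\|^2\,d\nu\le Ch\delta^{-\ell}.\tag{11}$$

We claim that $\mathbf e^{\otimes4}$ is orthogonal to $Z=\operatorname{ran}Q_1\cap\operatorname{ran}Q_2$. Let $z\in Z$, $X=E_{1,a}$ and $Y=E_{2,b}$. A superscript indicates the tensor factor on which a matrix acts. The vectors $X^{(l)}z$ and $Y^{(l)}z$ do not depend on $l$, and matrices on different factors commute. Therefore
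$$X^{(1)}Y^{(1)}z=Y^{(2)}X^{(1)}z=Y^{(2)}X^{(3)}z=X^{(3)}Y^{(1)}z=Y^{(1)}X^{(1)}z.$$
This vector thus belongs to $(\operatorname{ran}X\cap\operatorname{ran}Y)\otimes\mathcal H^{\otimes3}$. Summation over $a,b$ gives $z\in\mathcal H_c\otimes\mathcal H^{\otimes3}$, which proves the claim.

The contractions $T_i(k)$ and their adjoints fix $Z$ pointwise, so they preserve $Z^\perp$. The norm $\tau_0$ of $Q_1Q_2$ on $Z^\perp$ is less than one, since $|Q_1Q_2z|=|z|$ forces $z\in Z$. By (11) and Chebyshev's inequality, the norm of $T_1T_2$ on $Z^\perp$ is at most $(1+\tau_0)/2$ outside a set of $\nu$-measure $Ch\delta^{-\ell}$. Inserting this into (10) completes the proof. ∎

### 3.3 Passage through a wave train

From now on $m$ is large and even, and constants do not depend on $m$. We set
$$h=e^{-\sqrt m},\qquad\eta=m^{-2},\qquad\delta=\begin{cases}m^{-7}&\text{under (W)},\\ m^{-2}\sqrt h&\text{under (P)}.\end{cases}$$
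Let $\theta_j\in[\delta,2\delta]$. Put $i_j=1$ for odd $j$ and $i_j=2$ for even $j$, and solve
$$\partial_t\beta_j+\lambda_{i_j}(\beta_j)\partial_x\beta_j=0,\qquad\beta_j(0,x)=\theta_j\varphi(x-j+1),\qquad j=1,\dots,m.$$
Since $m\delta\to0$, the method of characteristics gives $\|\beta_j(t)\|_{C^3}\le C\delta$ for $0\le t\le m$. The supports lie in the disjoint strips $j-\frac34<x+t<j-\frac14$.

Put $\tilde u=\sum_j\Gamma_{i_j}(\beta_j)$. The **wave train** $\bar u$ is the solution of (4) with $\bar u(m)=\tilde u(m)$. Under (W) we have $\bar u=\tilde u$.

Under (P), $\tilde u$ solves the system linearized at $0$, and $\|\tilde u\|_{H^5}\le C\sqrt m\,\delta$. By (5), $\bar u$ exists with a bound of the same order for $0\le t\le m^3$. The identity
$$(\partial_t+A(0)\partial_x)(\bar u-\tilde u)=(A(0)-A(\bar u))\partial_x\bar u$$
then gives $\|\bar u-\tilde u\|_{H^4}\le Cm^2\delta^2=C\eta h$ on $[0,m]$.

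In both cases $\bar u$ is supported in $|x|\le Cm$ for $0\le t\le m$, and on this interval
$$\|\bar u(t)\|_{C^3}\le C\delta,\qquad\|\bar u(t)-\tilde u(t)\|_{C^2}\le C\eta h.\tag{12}$$

**Lemma 3.** *Let $w\in C_c^\infty\big((-\frac1{16},\frac1{16});\mathcal H\big)$ have $\|w\|_3$ bounded independently of $m$. Consider solutions of (4) with*
$$u(0)=\bar u(0)+\eta h\,(w+z_0),\qquad u(m)=\bar u(m)+\eta h\,(Uw+z_m).$$
*Prescribe one of the remainders $z_0,z_m$ in $C_c^\infty$, with $\|\cdot\|_2\le1/m$. For large $m$, the solution is smooth on $[0,m]\times\mathbb R$ and satisfies $|u|\le C\delta$. The other remainder satisfies $\|\cdot\|_2\le C/m$.*

*Proof.* We first construct an approximate solution of the linear equation. Put $w_0=w$ and $w_j=U_{i_j}(\theta_j)w_{j-1}$. These functions have the same norms as $w$ and are supported in $|x|\le\frac18$. For $j-1\le t\le j$ and $i=i_j$ define
$$\psi_a(t,x)=x+\int_{-\infty}^x\big(n_{i,a}(\beta_j(t,x'))-1\big)dx',\qquad W=\sum_aE_{i,a}(\beta_j)\,E_{i,a}\,w_{j-1}(\psi_a).$$
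Equation (7) implies the conservation law $\partial_tn_{i,a}(\beta_j)+\partial_x(\mu_{i,a}n_{i,a})(\beta_j)=0$. Consequently,
$$\partial_t\psi_a+\mu_{i,a}(\beta_j)\partial_x\psi_a=0.\tag{13}$$
It also follows that $\psi_a=x$ to the left of the $j$-th strip and $\psi_a=x+d_{i,a}(\theta_j)$ to its right.

The support of $W$ lies in $|x|<\frac14$. During $[j-1,j]$ this region meets only the $j$-th strip. It lies to the left of that strip at $t=j-1$ and to its right at $t=j$. Hence the pieces fit together, with $W(j)=w_j$ and in particular $W(m)=Uw$. Since $\partial_x\psi_a=1+O(\delta)$ in $C^3$, we have $\|W(t)\|_3\le C$.

When $\partial_t+A(\tilde u)\partial_x$ is applied to $W$, the terms containing $w_{j-1}'$ vanish by (13). The other terms contain a derivative of $\beta_j$. Together with (12), this gives
$$r:=\partial_tW+A(\bar u)\partial_xW,\qquad\|r\|_2\le C\delta+C\eta h\,\|\partial_xW\|_2\le C\eta.$$

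Now write $u=\bar u+\eta h(W+z)$. System (4) becomes
$$\partial_tz+A(u)\partial_xz=-r-G\,(\eta h\,\partial_xW+\partial_x\bar u),\qquad G=\frac{A(u)-A(\bar u)}{\eta h}.\tag{14}$$
Suppose that $\|z\|_2\le1$. The norm $\|\cdot\|_1$ controls the supremum and $\|\cdot\|_2$ is an algebra norm, both uniformly in $h$. Hence $\|G\|_2\le C$, and the right-hand side of (14) is $O(\eta)$ in $\|\cdot\|_2$. Furthermore,
$$|u|\le C\delta,\qquad|\partial_tu|+|\partial_xu|\le C\eta,\qquad h|\partial_x^2A(u)|\le C\eta\big(1+|h^2\partial_x^2z|\big).$$
Applying $h\partial_x$ and $(h\partial_x)^2$ to (14) produces the commutators
$$\partial_xA(u)\,h\partial_xz\qquad\text{and}\qquad2\,\partial_xA(u)\,h^2\partial_x^2z+h\partial_x^2A(u)\,h\partial_xz.$$
Both are $O(\eta)$ in $\|\cdot\|_0$. The energy
$$N(t)^2=\sum_{l=0}^2h^{2l-1}\int(\partial_x^lz)^{\rm T}S(u)\,\partial_x^lz\,dx$$
is equivalent to $\|z\|_2^2$, and integration by parts yields $|(N^2)'|\le C\eta N$. So $N$ changes by at most $C\eta m=C/m$ on $[0,m]$. For large $m$ the assumption $\|z\|_2\le1$ therefore persists in either time direction, and the solution continues over the whole interval. ∎

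### 3.4 Inflation, non-existence and blow-up

**Theorem 1.** *Let (4) have analytic coefficients and an analytic symmetrizer. Assume (W) and put $\alpha_*=\frac12$, or assume (P) and put $\alpha_*=\frac14$.*

*(i) For all large even $m$ there are smooth solutions $u_m$ on $[0,m^{-2}]\times\mathbb R$, supported in $|x|\le Cm^{-2}$, such that $\sup|u_m|\to0$ and*
$$\|u_m(0)\|_{C^{1,\alpha}}\le C_\alpha/m\quad\text{for all }0\le\alpha<\alpha_*,\qquad\|\partial_xu_m(m^{-2})\|_{L^\infty}\ge cm.$$

*(ii) For $0\le\alpha<\alpha_*$ and $\varepsilon>0$ there is $u_0$, supported in $|x|\le\varepsilon$ and with $\|u_0\|_{C^{1,\alpha}}<\varepsilon$, that has no Lipschitz solution on $[0,T]\times[-T,T]$ for any $T>0$.*

*(iii) Assume (P). Suppose also that $\lambda^\pm$ are the only eigenvalues of $A(0)$ and that the family $\lambda^+$ has a wave curve $(\Gamma_0,\lambda_0)$ with $\lambda_0'(0)\ne0$. Then for every $\varepsilon>0$ there is a smooth solution with $\|u(0)\|_{C^1}<\varepsilon$ whose gradient blows up before time $\varepsilon$. Until then it is supported in $|x|\le\varepsilon$ and satisfies $|u|<\varepsilon$.*

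*Proof.* Under (W) put $U^0=U$. The projections do not all commute, so $\mathcal H_c\ne\mathcal H$, and Lemma 2 applies with some $\ell$.

Under (P) let $U^0$ be the operator (9) with the delays replaced by their linear parts (8). We merge projections with equal linear parts. By (6), the resulting projections are the spectral projections of $P_i$. Hence Lemma 2 applies to $U^0$ with $\ell=1$ and $\mathcal H_c=\{0\}$. Comparing the factors one by one gives
$$\|(U^{\pm1}-(U^0)^{\pm1})w\|_2\le Cm\delta^2h^{-1}\|w\|_3=Cm^{-3}\|w\|_3.\tag{15}$$

In both cases put $\kappa=h\delta^{-\ell}$. For large $m$ we have $\tau^m\le\kappa$ and $\sqrt\kappa\le m^Ch^{\alpha_*}$. Fix $\zeta\in C_c^\infty(-1,1)$ with $\|\zeta'\|_{L^2}=1$, and put $\chi(y)=\zeta'(-y)$. For a fixed $\mathbf e\perp\mathcal H_c$, Lemma 2 provides amplitudes $\theta_j$ such that
$$F=(U^0)^{-1}\big(\chi(\cdot/h)\mathbf e\big)\qquad\text{satisfies}\qquad\int|F(hy)|^4dy\le C\kappa.\tag{16}$$
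The support of $F$ lies in $|x|\le h+Cm\delta$.

(i) Take $|\mathbf e|=1$. Let $F_1$ equal $F$ where $|F|\le R\sqrt\kappa$, and zero elsewhere. By (16), $\|F-F_1\|_0^2\le C/R^2$. We fix $R$ so that $\|F-F_1\|_0\le\frac12$ and define
$$w(x)=\int\zeta(y)F_1(x-hy)\,dy.$$
Young's inequality gives $\|w\|_3\le C$ and $|(h\partial_x)^lw|\le C\sqrt\kappa$ for $l\le2$. Since $U^0$ commutes with translations,
$$h\,\partial_x(U^0w)(0)=\int\chi(y)\,(U^0F_1)(hy)\,dy.$$
With $F$ in place of $F_1$, this integral equals $\mathbf e$. By unitarity its modulus is therefore at least $\frac12$.

We apply Lemma 3 with $z_0=0$. Using (12), (15) and $\bar u(m)=0$ near $x=0$, we obtain
$$\|u(0)\|_{C^{1,\alpha}}\le C\delta+C\sqrt\kappa\,h^{-\alpha},\qquad|\partial_xu(m,0)|\ge\eta/4.$$
The function $u_m(t,x)=u(m^3t,m^3x)$ also solves (4). Its gradient at $(m^{-2},0)$ is at least $m/4$, whereas
$$\|u_m(0)\|_{C^{1,\alpha}}\le Cm^6\big(\delta+m^Ce^{-(\alpha_*-\alpha)\sqrt m}\big)\le C_\alpha/m.$$

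(ii) Put
$$u_0(x)=\sum_{k\ge k_0}u_{4^k}(0,x-2^{-k}).$$
For large $k_0$ this function has the required norm and support. Suppose that a Lipschitz solution exists on $[0,T]\times[-T,T]$. For large $k$, only the $k$-th summand is present on $|x-2^{-k}|\le2^{-k-2}$. By local uniqueness, the solution agrees with the translate of $u_{4^k}$ near $x=2^{-k}$ at time $16^{-k}$. Its Lipschitz constant is thus at least $4^{k-1}$ for all large $k$, which is impossible.

(iii) Take $\mathbf e=\Gamma_0'(0)$ in (16), and put $w=U^{-1}(\chi(\cdot/h)\mathbf e)$. The functions $F(h\,\cdot)$ are bounded in $H^3$ and tend to zero in $L^4$. By interpolation they tend to zero in $C^1$. By (15), the same holds for $w(h\,\cdot)$. We prescribe
$$u(m)=\bar u(m)+\Gamma_0\big(\eta h\,\chi(\cdot/h)\big),$$
so that $\|z_m\|_2\le C\eta h$. Lemma 3, used backwards in time, yields
$$\|u(0)\|_{C^1}\le C\delta+\eta\,\big(o(1)+C/m\big)=o(\eta).$$

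For $t\ge m$ the second summand of $u(m)$ generates a simple wave supported in $|x|\le h$. Since $\lambda_0'(0)\neq0$ and $\chi'$ takes both signs, its characteristics cross. Its gradient blows up at a time $t_*\le m+C/\eta\le Cm^2$.

The wave train is smooth up to time $m^3$ and satisfies $|\partial_t\bar u+A(0)\partial_x\bar u|\le C|\bar u|$ with $A(0)\le0$. An $L^2$-estimate on $x>-\frac14$ shows that it vanishes there for $t\ge m$. Hence $u$ is the sum of these two disjointly supported solutions for $m\le t<t_*$.

Finally, we replace $u$ by $u(Rm^2t,Rm^2x)$, with $R$ fixed and large in terms of $\varepsilon$. The blow-up time and the size of the support are then at most $C/R$. The initial $C^1$-norm and $\sup|u|$ tend to zero as $m\to\infty$. ∎

## 4. Limits of boundary stabilization

We return to the Galerkin system (2). The solutions excluded in the next theorem are subject to no boundary condition, so every feedback law and every open-loop control is covered. The initial values equal $y^*$ near both ends of the interval. They are therefore compatible with every local boundary condition for which $y^*$ is a steady state.

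**Theorem 2.** *Consider one of the formulations of Section 2.2, a basis satisfying (NC) and a deterministic state $y^*$ with $\rho^*>0$. Put $\alpha_*=\frac12$ if the index set is $\mathbb K_{\rm S}$ and $M\ge2$, and $\alpha_*=\frac14$ otherwise. Let $\varepsilon>0$.*

*(a) There are smooth initial values with $\|\hat y_0-y^*\|_{C^1}<\varepsilon$ that have no $C^1$-solution on $[0,\varepsilon]\times[0,L]$. Their solution on the line stays within distance $\varepsilon$ of $y^*$ until its gradient blows up.*

*(b) For $0\le\alpha<\alpha_*$ there are initial values with $\|\hat y_0-y^*\|_{C^{1,\alpha}}<\varepsilon$ that have no Lipschitz solution on $[0,T]\times[0,L]$ for any $T>0$.*

*In both cases, the deviation and the breakdown can be confined to any prescribed neighbourhood of $x=L/2$.*

*Proof.* By Theorem 1 and local uniqueness, it suffices to verify the hypotheses of Section 3. By Lemma 1 we may do so in any subsystem on $\mathcal V_I^2$, which inherits a symmetrizer by compression. Each subsystem contains the deterministic wave curve of the family $\lambda^+$, for which $\lambda_0'(0)=\gamma^{++}\ne0$. By (1) and (3), a curve with tangent $r^-b_i$ has $P_i=\gamma^{+-}\mathcal P(b_i)$ with $\gamma^{+-}\neq0$.

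*Step 1: condition (P).* If $K\ge2$, take $I=\{1\}$, $b_1=\xi_1$ and $b_2=\xi_1^2$. The three-term recurrence shows that $J=\mathcal P(b_1)$ is an irreducible tridiagonal matrix and that
$$\mathcal P(b_2)=J^2+\langle\xi_1\phi_K,\phi_{K+1}\rangle^2\,\phi_K\phi_K^{\rm T}.$$
A common eigenvector would be parallel or orthogonal to $\phi_K$. This is impossible, since every eigenvector of $J$ has nonzero first and last components.

If $K=1$, take $I=\{1,2\}$ and $b_i=\phi_1(\xi_i)$, so that $b_i*b_j=\delta_{ij}$. Both matrices have simple spectrum. Their eigenvectors are $1\pm b_1,\ b_2$ and $1\pm b_2,\ b_1$, respectively. Hence (P) holds again. This proves (a), and it proves (b) for $\alpha<\frac14$.

*Step 2: a random wave curve.* We work in $\mathcal V_{\{1\}}$ and use a familiar device from the theory of nonassociative algebras, see [24]. Let $e$ maximize $\mathbb E[e^3]$ on the unit sphere, and call the maximum $\sigma\ge1$. The first and second variations give
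$$e*e=\sigma e,\qquad\mathcal P(e)\le\sigma/2\quad\text{on }e^\perp.\tag{17}$$
In particular $e$ is not constant, since $\mathcal P(1)$ is the identity.

We look for a wave curve of the form $u=\beta(r^-e+z)$ with
$$z\in\mathcal Z=\{r^+z^++r^-z^-:\ z^-\perp e\}.$$
Let $E^-(u)$ be the total projection for the eigenvalues of $A(u)$ near $\lambda^-$. The matrix
$$B(\beta,z)=\beta^{-1}\big(A(u)-\lambda^-\big)E^-(u)$$
is analytic near $(0,0)$, with $B(0,z)=E^-DA(0)[r^-e+z]E^-$. By (3), $B(0,z)$ vanishes on the $r^+$-component and acts on the $r^-$-component as
$$\mathcal P\big(\gamma^{--}(e+z^-)+\gamma^{-+}z^+\big).$$

By (17), $\gamma^{--}\sigma$ is a simple nonzero eigenvalue of $B(0,0)$. It continues analytically, with an eigenvector $r^-e+R(\beta,z)$, where $R\in\mathcal Z$ and $R(0,0)=0$. Since the eigenvalue is nonzero, this vector lies in the range of $E^-(u)$ and is an eigenvector of $A(u)$. Hence $\Gamma(\beta)=\beta(r^-e+z(\beta))$ is a wave curve if $z$ is analytic and
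$$\beta z'=R(\beta,z)-z,\qquad z(0)=0.\tag{18}$$

First-order perturbation of the eigenvector shows that $D_zR(0,0)$ maps $\mathcal Z$ into $r^-e^\perp$. On that subspace it acts as $(\sigma-\mathcal P(e))^{-1}\mathcal P(e)$, whose eigenvalues are at most $1$ by (17). Therefore $\mathcal L=D_zR(0,0)-I$ has only non-positive eigenvalues.

The classical Briot–Bouquet argument now solves (18). Write its right-hand side as $\mathcal Lz+\mathcal G(\beta,z)$ with $\mathcal G=O(|\beta|+|z|^2)$. Consider power series $\sum_{k\ge1}z_k\beta^k$ with the norm $\sum|z_k|\beta_0^k$. On them, $\beta\partial_\beta-\mathcal L$ has an inverse bounded by $\sup_{k\ge1}\|(k-\mathcal L)^{-1}\|<\infty$. For small $\beta_0$, the map $z\mapsto(\beta\partial_\beta-\mathcal L)^{-1}\mathcal G(\beta,z)$ is a contraction of a small ball. Its fixed point is the required solution.

*Step 3: condition (W).* Let the index set be $\mathbb K_{\rm S}$ with $M\ge2$. Step 2, applied in $\xi_1$ and in $\xi_2$, gives wave curves of the full system with tangents $r^-b_i$, where $b_i=e(\xi_i)$. Let $d\ge1$ be the degree of $e$, and put
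$$\Phi=\phi_K(\xi_1),\qquad\Psi=\phi_{K-d}(\xi_1)\phi_d(\xi_2).$$
The truncation gives $b_2*\Phi=\mathbb E[e]\,\Phi$, so $\langle b_1*(b_2*\Phi),\Psi\rangle=0$. On the other hand,
$$\langle b_2*(b_1*\Phi),\Psi\rangle=\langle e\,\phi_{K-d},\phi_K\rangle\,\langle e,\phi_d\rangle\ne0.$$
Thus $P_1$ and $P_2$ do not commute, and (W) follows from (6). ∎

At deterministic states, the $C^1$-stability theorem of [1, Sec. 4] therefore holds with no positive radius under (NC), however dissipative the boundary condition is. For random states we obtain an explicit bound. We use the norm $\|w\|_{C^1}=\max_x(|w|+|\partial_xw|)$, where $|\cdot|$ is the norm of $\mathcal V^2$.

**Corollary 1.** *Consider a formulation of Section 2.2 under (NC). Let $\hat y^*$ be a constant state with mean $y^*$ and positive mean density. Suppose that all smooth initial values that equal $\hat y^*$ near the boundary and satisfy $\|\hat y_0-\hat y^*\|_{C^1}<\varepsilon$ have a global $C^1$-solution for some boundary control. Then*
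$$\varepsilon\le\Big(1+\frac2L\Big)\,|\hat y^*-y^*|=\Big(1+\frac2L\Big)\big(\mathbb V[\hat\rho^*]+\mathbb V[\hat q^*]\big)^{1/2}.$$

*Proof.* Let $\vartheta\in C_c^\infty(0,L)$ take values in $[0,1]$ and equal $1$ near $L/2$. Its maximal slope can be chosen arbitrarily close to $2/L$. The function $\hat y^*+\vartheta(y^*-\hat y^*)$ equals $y^*$ near $L/2$. We add there an arbitrarily small deviation from Theorem 2(a). By local uniqueness, the resulting initial values have no global $C^1$-solution. ∎

**Remark 1.** If (NC) fails, then $K=0$, or the Galerkin matrices are sums of tensor products of commuting $2\times2$ matrices. A common eigenbasis can then be scaled so that $*$ is the componentwise product, compare [16, 17]. The shallow water and Roe formulations decouple into copies of the deterministic system, to which the classical $C^1$-theory applies. For these two formulations, (NC) is thus also necessary for the conclusion of Theorem 2.

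**Remark 2.** For Legendre chaos, all realizations of the initial values in Theorem 2 are uniformly close to $y^*$ in $C^1$. At a subcritical state, dissipative boundary conditions stabilize each realization of the original random system [3]. The singularity is created by the truncation.

The exponent $\frac12$ cannot be increased. We show this with Russell's method of extending the state to the whole line [25]. The resulting control uses the full state at discrete times.

**Theorem 3.** *Consider any formulation and basis of Section 2. Let $y^*$ be deterministic and subcritical, and let $\frac12<\alpha\le1$ and $\mu>0$. There are $\varepsilon,C>0$ such that all initial values with $\|\hat y_0-y^*\|_{C^{1,\alpha}}<\varepsilon$ have, for suitable boundary values, a $C^1$-solution on $[0,\infty)\times[0,L]$ with*
$$\|\hat y(t)-y^*\|_{C^1}\le Ce^{-\mu t}\,\|\hat y_0-y^*\|_{C^{1,\alpha}}.$$

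*Proof.* Fix $\frac32<s'<s<1+\alpha$, so that $C^{1,\alpha}[0,L]\subset H^s(0,L)$. Fix an extension operator that is bounded on $H^r$ for $0\le r\le2$ and produces functions supported in $[-1,L+1]$. Choose $T_0$ with $T_0\min|\lambda^\pm|>L+1$.

Let $u^{(k)}$ be the deviation on $[0,L]$ at time $kT_0$. We extend it, solve (4) on the line for time $T_0$, and restrict the solution to $[0,L]$. Its traces are the controls. By (5), this is possible if $\|u^{(k)}\|_{H^{s'}}\le\epsilon_0$ for a small $\epsilon_0$.

The solution of the linearized system vanishes on $[0,L]$ after time $T_0$. Estimate (5) and Duhamel's formula in $L^2$ therefore give
$$\|u^{(k+1)}\|_{H^s}\le C_1\|u^{(k)}\|_{H^s},\qquad\|u^{(k+1)}\|_{L^2}\le C_1\epsilon_0\|u^{(k)}\|_{L^2},$$
with $C_1$ independent of $\epsilon_0$. Iteration and interpolation yield
$$\|u^{(k)}\|_{H^{s'}}\le C_2\big(C_1\epsilon_0^{1-s'/s}\big)^k\|u^{(0)}\|_{H^s}.$$
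We choose $\epsilon_0$ with $C_1\epsilon_0^{1-s'/s}\le e^{-\mu T_0}$, and then $\varepsilon$ so that $C_2\|u^{(0)}\|_{H^s}\le\epsilon_0$. By induction the construction continues for all $k$. The solution is continuous in $H^{s'}(0,L)\subset C^1[0,L]$, and (5) gives the estimate at intermediate times. ∎

## 5. Elastic shear waves

The mechanism also occurs in a deterministic model. Plane shear waves in an isotropic elastic material have strain $\epsilon\in\mathbb R^2$ and velocity $v\in\mathbb R^2$. With a cubic stress-strain law they satisfy
$$\partial_t\epsilon-\partial_xv=0,\qquad\partial_tv-\partial_x\sigma(\epsilon)=0,\qquad\sigma(\epsilon)=(1+\gamma|\epsilon|^2)\,\epsilon,\qquad\gamma\ne0.\tag{19}$$

**Corollary 2.** *Parts (i) and (ii) of Theorem 1 hold for (19) at the rest state with $\alpha_*=\frac12$.*

*Proof.* The matrix $\operatorname{diag}\{D\sigma(\epsilon),I\}$ is an analytic symmetrizer. The speeds at rest are $\pm1$, and $\mathcal H=\{(b,-b):b\in\mathbb R^2\}$. Every unit vector $\mathbf n\in\mathbb R^2$ gives the wave curve
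$$\Gamma(\beta)=\Big(\beta\,\mathbf n,\ \int_0^\beta\sqrt{1+3\gamma s^2}\,ds\ \mathbf n\Big),\qquad\lambda(\beta)=-\sqrt{1+3\gamma\beta^2}.$$
Along it, the positive speeds are the distinct functions $\sqrt{1+3\gamma\beta^2}$ and $\sqrt{1+\gamma\beta^2}$. Their projections select the polarizations parallel and orthogonal to $\mathbf n$. For two directions at an angle of $\pi/4$ these projections do not commute. Hence (W) holds. ∎

Compactly supported $C^{1,\alpha}$-data with $\alpha>\frac12$ belong to $H^s$ for some $s>\frac32$. If they are small, they have local $C^1$-solutions. So the exponent cannot be increased here either.

## 6. Summary

At a deterministic state, non-commuting Galerkin matrices allow weak waves to focus a flat signal of the other wave family. This happens arbitrarily fast and away from the boundary. For the formulations of Section 2 under (NC), it rules out $C^1$-stabilization of deterministic states. It also bounds the radius of attraction of a random constant state by a multiple of its standard deviation.

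For total-degree bases of positive degree in at least two variables, the critical Hölder exponent at subcritical deterministic states is $\frac12$. We have not settled the endpoint $\alpha=\frac12$, nor the range $\frac14\le\alpha\le\frac12$ for the other non-commuting bases. The counterexamples use specially prepared initial values, and they make no statement about weak solutions.
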